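# Self-Consistent Cones: An Arithmetic Limit to the Principal Subspace Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A self-consistent linear subspace is spanned by eigenvectors of the covariance matrix. We determine how far this result extends to nonlinear summaries that do not depend on the unit of measurement. Let $X$ have a centered elliptical density whose covariance matrix has distinct eigenvalues $\lambda_1,\dots,\lambda_p$, and suppose the sums $1/\lambda_i+1/\lambda_j$, $i<j$, are also distinct. We show that the nearest-point projection of $X$ on a closed cone is self-consistent if and only if the cone is a union of principal subspaces. No smoothness is assumed. The condition on the eigenvalues is sharp: whenever it fails, there are other self-consistent cones. The same classification holds for closed sets that are self-consistent for every centered elliptical density with the given covariance. Under the same condition we obtain a sharp lower bound on mean squared error and show that the residual is automatically self-consistent.

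*Key words and phrases:* Elliptical distribution; Kronecker sum; mean squared error; minimal surface; orthogonal complement; principal components; Sidon set; singular value decomposition.

## 1. INTRODUCTION

Many statistical methods summarize an observation by the nearest point of a cone. Examples are projection on a subspace, retention of the largest coefficients in a basis, assignment to the nearest of several lines and truncation of a singular value decomposition. Such summaries commute with a change of unit. Following Hastie and Stuetzle (1989), Tarpey and Flury (1996) call a summary $Y$ of $X$ self-consistent if $\mathscr E[X|Y]=Y$. Their Theorem 4.2 shows that a self-consistent orthogonal projection has a principal subspace as its range. Their Example 4.7, offered as a curiosity, shows that the union of the two principal axes of a bivariate elliptical distribution is self-consistent too. In their Section 7 they observe that the residual $X-Y$ is self-consistent in some cases and not in others.

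We prove that, for elliptical distributions with almost any covariance matrix, the curiosity is the general case: every self-consistent closed cone is a union of principal subspaces. We also identify the exceptional covariance matrices exactly. They are those with a repeated eigenvalue, or with four eigenvalues satisfying
$$
1/\lambda_i+1/\lambda_l=1/\lambda_j+1/\lambda_k .
$$
In the second case the quadric $x_ix_l=x_jx_k$ is self-consistent.

The closest earlier results are the principal subspace theorems of Tarpey, Li and Flury (1995), Tarpey and Flury (1996) and Tarpey and Loperfido (2015), and the study of self-consistent axes by Tarpey (1999). These concern linear projections or the linear span of a summary, and do not determine the shape of a summary that spans the whole space. Relations between curvature and conditional moments were derived for smooth principal curves by Duchamp and Stuetzle (1996) and Beinert, Bërdëllima, Gräf and Steidl (2021). We use a relation of that kind for arbitrary closed sets, with the help of a theorem of Menne and Santilli (2019). To our knowledge, the classification and its arithmetic condition are new.

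Section 2 gives definitions. Section 3 shows that the sets in question have zero mean curvature and are invariant under the flow generated by the inverse covariance matrix. Section 4 states the classification. Section 5 proves that its hypothesis is necessary, and determines when a truncated singular value decomposition is self-consistent. Section 6 treats mean squared error and residuals, and Section 7 discusses what remains open. The longer proofs are in the Appendix.

## 2. SELF-CONSISTENT SETS AND CONES

Throughout, $p\ge2$, $\Psi$ is a positive definite $p\times p$ matrix and $M=\Psi^{-1}$. An *elliptical* vector $X$ has mean $0$, covariance $\Psi$ and a density that is a function of $x'Mx$. Thus $X=RW$, where $R=(X'MX)^{1/2}$ is independent of $W$, and the law of $W$ depends only on $\Psi$. The radius $R$ can have any density with $\mathscr E R^2=p$.

A *principal subspace* is a subspace spanned by eigenvectors of $\Psi$, with $\{0\}$ included. Except in Theorem 5.1, we use orthonormal coordinates in which
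$$
M=\operatorname{diag}(m_1,\dots,m_p),\qquad m_i=1/\lambda_i .
$$

Let $S\subset\mathbb R^p$ be closed and nonempty. It is a *cone* if $rS=S$ for all $r>0$; convexity is not required. Write $d(x)$ for the Euclidean distance from $x$ to $S$. The function
$$
\tfrac12\{\|x\|^2-d(x)^2\}=\sup_{y\in S}\{x'y-\tfrac12\|y\|^2\}\tag{2.1}
$$
is convex, and each nearest point to $x$ is a subgradient at $x$. Hence almost every $x$ has a unique nearest point $P(x)$. Put $Z(x)=x-P(x)$, so that $\nabla d^2=2Z$ almost everywhere. We write $Y=P(X)$, and call $Y_\perp=X-Y$ the *orthogonal complement* of $Y$.

**DEFINITION 2.1.** The set $S$ is *self-consistent* for $X$ if $\mathscr E[X|Y]=Y$. It is *universally self-consistent* for $\Psi$ if it is self-consistent for every elliptical $X$ with covariance $\Psi$.

**LEMMA 2.1.** *The following are equivalent:*

(i) *$S$ is universally self-consistent for $\Psi$;*

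(ii) *$\mathscr E[X|Y,R]=Y$ when $X\sim N_p(0,\Psi)$;*

(iii) *$S$ is self-consistent for $N_p(0,\sigma^2\Psi)$ for all $\sigma$ in some open interval.*

*If $S$ is a cone, these are also equivalent to:*

(iv) *$S$ is self-consistent for one elliptical $X$ with covariance $\Psi$.*

The proof is in the Appendix. All our examples come from the next lemma.

**LEMMA 2.2.** *Suppose the map $\theta=P-Z$ preserves Lebesgue measure and the form $x'Mx$, and that $P\circ\theta=P$ almost everywhere. Then $S$ is universally self-consistent. If also $S=-S$, then $Y_\perp$ is self-consistent for every elliptical $X$.*

**PROOF.** Since $\theta(X)$ has the law of $X$, the pairs $(Y,Y_\perp)$ and $(Y,-Y_\perp)$ have the same law. Thus $\mathscr E[Y_\perp|Y]=0$. If $S=-S$, replacing $X$ by $-X$ shows that $(-Y,Y_\perp)$ has this law too, so $\mathscr E[Y|Y_\perp]=0$. □

**EXAMPLE 2.1.** *Adaptive choice of principal components.* Let $S$ be a union of coordinate subspaces. Then $P(x)$ retains a set of coordinates that depends only on $|x_1|,\dots,|x_p|$, and $\theta$ changes the signs of the others. By Lemma 2.2, both $Y$ and $Y_\perp$ are self-consistent. The union of the two axes in the plane is Example 4.7 of Tarpey and Flury (1996).

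## 3. INVARIANCE AND MEAN CURVATURE

For $y\in S$, the residuals available at $y$ form the set
$$
\begin{aligned}
C_y&=\{z:\ d(y+z)=\|z\|\}\\
&=\{z:\ 2z'(w-y)\le\|w-y\|^2\text{ for all }w\in S\}.
\end{aligned}\tag{3.1}
$$
This set is closed and convex and contains $0$. Let $N_y$ be its linear span, and put
$$
S_q=\{y\in S:\ \dim N_y=p-q\},\qquad q=0,\dots,p.
$$
Note that $Z(x)=0$ when $P(x)\in S_p$. On $S_q$, "almost every" refers to $q$-dimensional Hausdorff measure $\mathscr H^q$. The following lemma takes the place of a smoothness assumption.

**LEMMA 3.1.** *Suppose $S$ is self-consistent for $N_p(0,\Psi)$, and let $q<p$.*

(i) *$S_q$ is a Borel set, and countably many $q$-dimensional $C^2$ submanifolds cover almost all of it.*

(ii) *If $B\subset S_q$ and $\mathscr H^q(B)=0$, then $P^{-1}(B)$ has Lebesgue measure zero.*

Part (i) holds for every closed set. It follows from the theorem of Menne and Santilli (2019) that $\{y\in S:\dim N_y\ge p-q\}$ is Borel and has such a covering. Part (ii) uses self-consistency and is proved in the Appendix.

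**LEMMA 3.2.** *Let $D$ be a $p\times p$ matrix. If $Z(x)'DP(x)=0$ almost everywhere, then $e^{tD}S=S$ for all real $t$.*

**PROOF.** Almost everywhere,
$$
|(\nabla d^2)'Dx|=2|Z'DZ|\le2\|D\|d^2 .
$$
By Fubini's theorem, for almost every $x$ this inequality holds at $e^{tD}x$ for almost every $t$. Since $d^2$ is locally Lipschitz, Gronwall's inequality gives $d(e^{tD}x)\le e^{|t|\|D\|}d(x)$. By continuity this holds for all $x$. Now take $x\in S$, and use both $t$ and $-t$. □

**THEOREM 3.1.** *Suppose $S$ is universally self-consistent for $\Psi$.*

(i) *Let $\Gamma$ be any $C^2$ submanifold of dimension $q<p$. At almost every $y\in\Gamma\cap S_q$, the normal space of $\Gamma$ is $N_y$, the vector $My$ is tangent to $\Gamma$, and the mean curvature vector of $\Gamma$ is zero.*

(ii) *$Z(x)'MP(x)=0$ almost everywhere.*

(iii) *$e^{tM}S=S$ and $e^{tM}S_q=S_q$ for all $t$ and $q$.*

**PROOF.** Almost every $y\in\Gamma\cap S_q$ is a density point of $\Gamma\cap S$ in $\Gamma$. At such a point (3.1) makes every $z\in C_y$ normal to $\Gamma$. Comparing dimensions, $N_y$ is the normal space.

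Let $A_z$ be the shape operator of $\Gamma$ at $y$ in the normal direction $z$. It is linear in $z$, and $\operatorname{tr}A_z=H'z$, where $H$ is the mean curvature vector. Put $J_y(z)=|\det(I-A_z)|$. Apply the area formula to $(y,z)\mapsto y+z$ on the normal bundle. Since nearest points are almost everywhere unique, for each Borel set $B$ of the above density points we obtain
$$
\int_{P^{-1}(B)}f(x)\,dx=\int_B\int_{C_y}f(y+z)J_y(z)\,dz\,d\mathscr H^q(y).
$$
The normal density is a function of $R$. So by Lemma 2.1(ii), the left side vanishes for $f(x)=Z(x)I\{x'Mx\le a\}$. Consequently, for almost every $y$,
$$
\int_{C_y(a)}zJ_y(z)\,dz=0,\qquad C_y(a)=\{z\in C_y:\ (y+z)'M(y+z)\le a\}.\tag{3.2}
$$
This holds first for all rational $a$, and then for all $a$ by right continuity.

Let $z_0$ minimize $(y+z)'M(y+z)$ over $C_y$, with minimum $a_0$. For $a>a_0$, the set $C_y(a)$ is compact and convex and has interior points in $N_y$. Also $J_y>0$ almost everywhere. By (3.2) the weighted centroid of $C_y(a)$ is $0$, so $0$ is interior to $C_y$ in $N_y$. As $a\downarrow a_0$ these sets shrink to $z_0$, so $z_0=0$. The first-order condition at this interior minimum is $My\perp N_y$.

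It follows that $C_y(a_0+r^2)=\{z\in N_y:z'Mz\le r^2\}$ for small $r$. Insert $J_y(z)=1-H'z+O(\|z\|^2)$ in (3.2), rescale and let $r\to0$. This gives
$$
\Big(\int_{\{z\in N_y:\ z'Mz\le1\}}zz'\,dz\Big)H=0 .
$$
Since $H\in N_y$, we have $H=0$, which proves (i).

Part (ii) follows from (i) and Lemma 3.1, and Lemma 3.2 then gives $e^{tM}S=S$. Finally, suppose an invertible matrix $T$ preserves $S$. If $z\in C_y$, then (3.1) shows that a small positive multiple of $(T')^{-1}z$ lies in $C_{Ty}$. The same applies to $T^{-1}$, so $\dim N_{Ty}=\dim N_y$. □

## 4. THE PRINCIPAL SUBSPACE THEOREM FOR CONES

**DEFINITION 4.1.** The matrix $\Psi$ is *nonresonant* if the numbers $m_i$ are distinct and the sums $m_i+m_j$, $i<j$, are distinct. Otherwise it is *resonant*.

In additive number theory such a set of numbers $m_i$ is called a weak Sidon set. The condition excludes finitely many hyperplanes in $(m_1,\dots,m_p)$. For $p\le3$ it says only that the eigenvalues are distinct.

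**THEOREM 4.1.** *Let $\Psi$ be nonresonant.*

(i) *A nonempty closed set is universally self-consistent for $\Psi$ if and only if it is a union of principal subspaces.*

(ii) *For any one elliptical $X$ with covariance $\Psi$, a nonempty closed cone is self-consistent for $X$ if and only if it is a union of principal subspaces.*

The proof is in the Appendix. Its idea is that, by Theorem 3.1, the set has zero mean curvature in every one of the metrics $x'e^{tM}x$. In suitable coordinates the terms of the mean curvature equation decay, as $t\to\infty$, at rates determined by the sums $m_i+m_j$. When these rates differ, the terms cannot cancel.

**EXAMPLE 4.1.** *Counting self-consistent cones.* Tarpey and Flury (1996, Example 4.3) count $2^p$ self-consistent linear projections. For nonresonant $\Psi$, a self-consistent closed cone is specified by its maximal coordinate subspaces, that is, by a nonempty antichain of subsets of $\{1,\dots,p\}$. There are therefore $5$, $19$ and $167$ such cones for $p=2$, $3$ and $4$. In the plane, the union of the two axes is the only nonlinear one.

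## 5. LOW-RANK APPROXIMATION AND RESONANCE

Identify the $a\times b$ matrices with $\mathbb R^{ab}$ by the Frobenius inner product, so that $M$ is a linear operator on matrices. The nearest matrix of rank at most $r$ is obtained by keeping the $r$ leading terms of the singular value decomposition.

**THEOREM 5.1.** *Let $X$ be an elliptical $a\times b$ matrix, let $1\le r<\min(a,b)$, and let $Y$ be the best rank-$r$ approximation of $X$. Then $Y$ is self-consistent if and only if*
$$
M(x)=Ax+xB\tag{5.1}
$$
*for some symmetric matrices $A$ and $B$. In that case $Y_\perp$ is self-consistent too.*

**PROOF.** The map $\theta$ changes the signs of the discarded terms in the singular value decomposition. It preserves $P(x)$, $xx'$ and $x'x$. Under (5.1) it therefore preserves $\langle x,M(x)\rangle=\operatorname{tr}(Axx')+\operatorname{tr}(Bx'x)$.

A standard normal matrix can be generated as $U\Sigma V'$ with independent factors, where $U$ and $V$ are Haar distributed and $\Sigma$ holds the ordered singular values. Changing the signs of the columns of $V$ after the $r$th leaves this law unchanged. So $\theta$ preserves the standard normal law and the norm, and hence Lebesgue measure. Lemma 2.2 now applies.

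Conversely, suppose $Y$ is self-consistent. Lemma 2.1 and Theorem 3.1(ii) give $\langle M(P(x)),Z(x)\rangle=0$ almost everywhere. By continuity this holds whenever the $r$th singular value of $x$ exceeds the next one. Taking $x=y+\varepsilon z$ with small $\varepsilon$, we find that $\langle M(y),z\rangle=0$ whenever $y$ has rank $r$, $y'z=0$ and $yz'=0$. Letting $y$ tend to a matrix of rank one,
$$
\langle M(u_1v_1'),u_2v_2'\rangle=0\quad\text{if } u_1\perp u_2\text{ and }v_1\perp v_2 .
$$
The left side defines a bilinear form $\beta(u_1u_2',v_1v_2')$ on pairs of square matrices. Rank-one matrices of trace zero span all matrices of trace zero, so $\beta$ vanishes when both arguments have trace zero. Thus $\beta(U,V)=\ell_1(U)\operatorname{tr}V+\ell_2(V)\operatorname{tr}U$ for linear forms $\ell_1,\ell_2$. This is (5.1) for some $A$ and $B$. Since $M$ is self-adjoint, they can be replaced by their symmetric parts. □

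Condition (5.1) is the Kronecker sum model for an inverse covariance matrix, used by Kalaitzis, Lafferty, Lawrence and Zhou (2013). The fact that matrices of fixed rank form a minimal submanifold, as Theorem 3.1 requires, is known (Bordemann, Choe and Hoppe, 2021).

**THEOREM 5.2.** *For every resonant $\Psi$ there is a universally self-consistent closed cone that is not a union of principal subspaces. Thus each part of Theorem 4.1 holds exactly when $\Psi$ is nonresonant.*

**PROOF.** Suppose first that $m_1=m_2$. Take an odd number $k\ge3$ of equally spaced rays in the $(x_1,x_2)$-plane, and let $S$ be the product of their union with $\mathbb R^{p-2}$. The map $\theta$ reflects the sector around each ray in that ray, so Lemma 2.2 applies. Since $S\ne-S$, it is not a union of subspaces.

If the eigenvalues are distinct, two pairs with the same sum are disjoint, and we may assume $m_1+m_4=m_2+m_3$. Then
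$$
\begin{pmatrix}m_1&m_2\\m_3&m_4\end{pmatrix}=(\alpha_i+\beta_j)_{i,j=1,2}
$$
for suitable numbers $\alpha_i,\beta_j$. Let $S=\{x:x_1x_4=x_2x_3\}$, and arrange $x_1,\dots,x_4$ in a matrix in the same way. Projection on $S$ replaces this matrix by its best rank-one approximation and fixes the other coordinates. As in the proof of Theorem 5.1, $\theta$ satisfies Lemma 2.2. The set $S$ contains $(1,\dots,1)'$, but the only principal subspace containing this point is $\mathbb R^p$. □

**EXAMPLE 5.1.** *Principal modes of Brownian motion.* Let $X_k$ be the score of Brownian motion on $[0,1]$ along its $k$th normalized eigenfunction. Then $m_k=(2k-1)^2\pi^2/4$. The numbers $1,9,25,49,81$ have distinct pair sums, so every self-consistent closed cone for the first five scores is a union of principal subspaces. However, $9+121=49+81$. As soon as the sixth score is included, the quadric $x_2x_6=x_4x_5$ is self-consistent, and so is the orthogonal complement of the projection on it.

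## 6. MEAN SQUARED ERROR AND ORTHOGONAL COMPLEMENTS

A finite union of lines through the origin can approximate $X$ with arbitrarily small mean squared error. For nonresonant $\Psi$, self-consistency rules this out.

**THEOREM 6.1.** *Let $X$ be elliptical with nonresonant covariance, and let $S$ be a self-consistent closed cone of Hausdorff dimension at most $q$, where $q<p$ is an integer. Then $Y_\perp$ is self-consistent for $X$, and*
$$
\mathscr E\|X-Y\|^2\ \ge\ \sum_{i=1}^{p-q}\mathscr E X_{(i)}^2,
$$
*where $X_{(1)}^2\le\dots\le X_{(p)}^2$ are the ordered squares of the principal components. Equality holds for the union of all $q$-dimensional principal subspaces.*

**PROOF.** By Theorem 4.1, $S$ is as in Example 2.1, and $Y$ retains at most $q$ coordinates of $X$. The error is smallest when the $q$ largest in absolute value are always retained. □

**EXAMPLE 6.1.** Let $X\sim N_2(0,\operatorname{diag}(\sigma^2,1))$. For $\sigma\ne1$, the best self-consistent closed cone other than $\mathbb R^2$ is the union of the axes. Its error tends to $1-2/\pi$ as $\sigma\to1$. At $\sigma=1$, the $k$ rays of Theorem 5.2 have error at most $2\sin^2(\pi/k)$, so the infimum drops to zero. For odd $k$ the residual determines the ray containing $Y$, and so $\mathscr E[Y|Y_\perp]\ne0$. Thus both conclusions of Theorem 6.1 fail at $\sigma=1$.

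## 7. DISCUSSION

For elliptical distributions with nonresonant covariance, a self-consistent projection that commutes with changes of unit can only select principal components. Both restrictions on the summary are needed. Two principal points of a normal distribution are self-consistent, but depend on the scale. The regression summary in Example 3.1 of Tarpey and Flury (1996) is self-consistent and commutes with changes of unit, but is not a nearest-point projection.

Tarpey and Flury also ask about nonlinear self-consistent curves of nonspherical elliptical distributions. Theorem 4.1 shows that, for nonresonant $\Psi$, no smooth embedded nonlinear curve is self-consistent for all radial distributions. It does not address curves adapted to one radial distribution.

We leave two questions open. The first is to classify the self-consistent cones for resonant $\Psi$, where Theorem 3.1 still applies. The second concerns a single normal distribution and an arbitrary closed set: if both $Y$ and $Y_\perp$ are self-consistent, must the set be a cone?

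## APPENDIX: PROOFS OF SELECTED RESULTS

**PROOF OF LEMMA 2.1.** For bounded Borel $g$, put
$$
F_g(r)=\mathscr E[Z(rW)\,g(P(rW))].
$$
This is defined for almost every $r>0$ and is $O(1+r)$. Self-consistency for $RW$ means that $\mathscr EF_g(R)=0$ for every $g$. Statement (ii) means that $F_g=0$ almost everywhere for every $g$. So (ii) implies the other statements. Uniqueness of Laplace transforms shows that (iii) implies (ii).

Assume (i). Let $f$ be bounded, with compact support in $(0,\infty)$ and $\int(r^2-p)f\,dr=0$. By adding one nonnegative function to both the positive and negative parts of $f$, we can write $f$ as a difference of multiples of two admissible radial densities. Hence $\int F_gf\,dr=0$. It follows that $F_g(r)=(r^2-p)c$ almost everywhere, for a constant vector $c$. The growth bound forces $c=0$.

Assume (iv), with $S$ a cone, so that $P(rW)=rP(W)$ almost surely. Take $g(y)=\|y\|^{i\tau}\gamma(y/\|y\|)$ and $g(0)=0$, with $\gamma$ bounded and $\tau$ real. Then
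$$
\mathscr E[R^{1+i\tau}]\,F_g(1)=0 .
$$
The function $s\mapsto\mathscr ER^s$ is analytic on $0<\operatorname{Re}s<2$ and positive at $s=1$, so its zeros are isolated. By continuity, $F_g(1)=0$ for every $\tau$. Uniqueness of Fourier transforms in the variable $\log\|y\|$ gives $F_g(1)=0$ for all bounded $g$ vanishing at $0$. When $g$ is the indicator of $\{0\}$, self-consistency gives $\mathscr E[R]F_g(1)=0$ directly. Finally, $F_g(r)=rF_{g(r\,\cdot)}(1)=0$ for every $g$ and $r$. □

**PROOF OF LEMMA 3.1(ii).** Given $Y=y$, the residual lies in $C_y$ and has mean zero. The mean of a distribution belongs to the relative interior of the closed convex hull of its support. Hence, for almost every $x$, there is an $\varepsilon>0$ with $\pm\varepsilon Z(x)\in C_{P(x)}$. By (3.1),
$$
|Z(x)'(w-P(x))|\le\frac{\|w-P(x)\|^2}{2\varepsilon}\qquad\text{for all }w\in S.\tag{A.1}
$$

We use two standard facts. The subdifferential of a finite convex function is differentiable almost everywhere, with a symmetric positive semidefinite derivative (Alexandrov's theorem; see Rockafellar and Wets, 1998, Chapter 13). A map that is approximately differentiable almost everywhere agrees with a $C^1$ map outside a set of arbitrarily small measure (Federer, 1969, 3.1.16).

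Let $Q(x)$ be the derivative of the subdifferential of (2.1), and write $y=P(x)$. The point $y$ is a nearest point throughout the convex set $y+C_y$, which contains $x$. Therefore $N_y\subset\ker Q(x)$. We claim that
$$
\dim N_{P(x)}=p-\operatorname{rank}Q(x)\quad\text{almost everywhere.}\tag{A.2}
$$

Almost all of $\mathbb R^p$ is covered by countably many measurable sets $E$ with the following properties:

- On $E$, (A.1) holds with one $\varepsilon$.
- On $E$, $P$ agrees with a $C^1$ map $F$, and $DF=Q$.
- For one index set $J$, with complement $K$, the matrix $Q$ has rank $|J|$ and $Q_{JJ}$ is invertible on $E$.
- The map $x\mapsto(u,b)=(F(x)_J,x_K)$ is a $C^1$ diffeomorphism on a neighborhood of $E$.

If $K$ is empty, (A.2) is clear. Otherwise write $F(x)_K=V(u,b)$. The rank condition gives $\partial V/\partial b=0$ on $E$.

By Fubini's theorem and the density theorem, at almost every point $(u,b)$ of $E$ the slice $E_u$ has density one at $b$. Fix such a point, and put
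$$
\omega(r)=\sup\{\|V(u,b^*)-V(u,b)\|:\ b^*\in E_u,\ \|b^*-b\|\le r\}=o(r).
$$
Take $b^*,b^{**}\in E_u$ within distance $r$ of $b$. Denote the three projections by $y,y^*,y^{**}$ and the residuals by $z,z^*,z^{**}$. Three applications of (A.1) give
$$
\begin{aligned}
|(z^{**}-z)'(y^*-y)|&\le|(z^{**})'(y^*-y^{**})|+|(z^{**})'(y-y^{**})|+|z'(y^*-y)|\\
&\le3\omega(r)^2/\varepsilon .
\end{aligned}
$$
The three projections have the same $J$-coordinates, and $z_K=b-y_K$. Hence
$$
|(b^{**}-b)'(y^*-y)_K|\le(1+3/\varepsilon)\,\omega(r)^2 .
$$
For all small $r$, density allows us to choose $b^{**}$, for any given $b^*$, so that the left side is at least $r\|y^*-y\|/2$. Thus $r\omega(r)\le2(1+3/\varepsilon)\omega(r)^2$. Since $\omega(r)=o(r)$, this forces $\omega(r)=0$ for small $r$.

Consequently the projection of $C_y$ on $\mathbb R^K$ has positive measure. So $\dim N_y\ge|K|$, which proves (A.2).

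Now let $B\subset S_q$ be $\mathscr H^q$-null. By (A.2) we need only consider sets $E$ with $|J|=q$. On $E\cap P^{-1}(B)$, the coordinate $u$ lies in the projection of $B$ on $\mathbb R^J$, which is a null set. So $E\cap P^{-1}(B)$ is null. (For $q=0$, $B$ is empty.) □

**PROOF OF THEOREM 4.1.** Example 2.1 gives sufficiency, and Lemma 2.1 reduces (ii) to (i). Let $S$ be universally self-consistent.

*Step 1: Equations for a graph.* Let $0<q<p$, and let $\Gamma$ be one of the manifolds in Lemma 3.1(i). For each index set $J$ of size $q$, with complement $K$, consider the part of $\Gamma$ where the tangent space projects isomorphically on $\mathbb R^J$. It is covered by countably many $C^2$ graphs
$$
x_k=f^k(u),\qquad u=x_J,\quad k\in K .
$$
Subscripts on $f^k$ denote partial derivatives. Put $L=(f^k_a)_{k\in K,a\in J}$, and let $D_J$ and $D_K$ be the diagonal blocks of $e^{tM}$. In the parameter $u$, the metric of $e^{tM/2}\Gamma$ is
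$$
G(t)=D_J+L'D_KL .
$$
Write $G(t)^{-1}=(g^{ab}(t))$. At almost every point of the graph that lies in $S_q$, the following hold for all $k\in K$:
$$
\sum_{a,b\in J}g^{ab}(t)f^k_{ab}=0\quad\text{for all rational }t,\tag{A.3}
$$
$$
\sum_{a\in J}m_au_af^k_{ab}=(m_k-m_b)f^k_b\quad\text{for all }b\in J,\tag{A.4}
$$
$$
f^k_a=0\ \Longrightarrow\ f^k_{ab}=0\quad\text{for all }a,b\in J.\tag{A.5}
$$

For (A.3), use Theorem 3.1(iii) and apply Theorem 3.1(i) to $e^{tM/2}\Gamma$. Zero mean curvature means that the vector $(0,\sum g^{ab}f_{ab})$ is tangent to the graph, and such a vector must vanish.

For the other two statements, recall that the gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applied to $f_a^k$, this gives (A.5). Tangency of $My$ says that $\sum_am_au_af^k_a-m_kf^k=0$, and applying the same fact to this function gives (A.4).

We discard the exceptional null sets of all these graphs.

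*Step 2: The tangent space is a coordinate subspace.* Fix a remaining point $y\in\Gamma\cap S_q$. Among the sets $J$ for which the tangent space at $y$ projects isomorphically on $\mathbb R^J$, choose one that maximizes $\sum_{a\in J}m_a$. If $L_{ka}\ne0$, then replacing $a$ by $k$ gives another such set. Hence
$$
L_{ka}\ne0\ \Longrightarrow\ m_k<m_a .\tag{A.6}
$$
It follows that $T=D_K^{1/2}LD_J^{-1/2}\to0$ as $t\to\infty$. Moreover,
$$
G(t)^{-1}=D_J^{-1}-D_J^{-1}L'D_K^{1/2}(I+TT')^{-1}D_K^{1/2}LD_J^{-1}.
$$

Suppose $L\ne0$. Among the nonzero rows of $L$, choose the row $k$ with the largest $m_k$. Then $e^{-tm_k/2}D_K^{1/2}L$ converges to the matrix that keeps only row $k$ of $L$. Therefore
$$
g^{ab}(t)=\delta_{ab}e^{-tm_a}-e^{t(m_k-m_a-m_b)}\{L_{ka}L_{kb}+o(1)\}.
$$
Let $J_0=\{a\in J:L_{ka}\ne0\}$. By (A.6), for distinct $a,b\in J_0$,
$$
e^{-tm_k}g^{aa}(t)\sim e^{-t(m_a+m_k)},\qquad
e^{-tm_k}g^{ab}(t)\sim-L_{ka}L_{kb}\,e^{-t(m_a+m_b)} .
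$$
The rates are the sums over two-element subsets of $J_0\cup\{k\}$, and these are distinct by nonresonance.

By (A.5), only indices in $J_0$ contribute to equation (A.3) for this $k$. If some $f^k_{ab}$ were nonzero, the term with the slowest decay among those with nonzero coefficients could not be cancelled. So the Hessian of $f^k$ vanishes at our point. Now (A.4) gives $(m_k-m_b)L_{kb}=0$ for all $b$, which contradicts the choice of $k$.

Thus $L=0$. The tangent space is $\mathbb R^J$, and $N_y=\mathbb R^K$. Since $My$ is tangent, $y\in\mathbb R^J$.

For $q=0$, Theorem 3.1(i) gives $y=0$, and for $q=p$ the residual is zero. By Lemma 3.1(ii), we have proved that
$$
P(x)_i\,Z(x)_i=0\quad\text{for all }i\text{ and almost every }x.\tag{A.7}
$$
By Lemma 3.2, $S$ is invariant under all diagonal matrices with positive diagonal entries. Being closed, it is also mapped into itself when coordinates are set to zero.

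*Step 3: Changes of sign.* It remains to show that $S$ is invariant under a change of sign of any one coordinate. Suppose instead that $y^*\in S$, but that its reflection in coordinate $i$ is not in $S$. We may assume $y^*_i>0$.

Let $F=\{j\ne i:y^*_j\ne0\}$. Define $w_j=\operatorname{sgn}y^*_j$ for $j\in F$ and $w_j=0$ otherwise. By Step 2, $w+se_i\in S$ for all $s\ge0$, where $e_i$ is the $i$th unit vector. Also by Step 2, no point of $S$ has both the signs of $w$ on $F$ and a negative $i$th coordinate. Put
$$
U=\Big\{x:\ \|x_F-w_F\|<\delta,\ \sum_{j\notin F}m_jx_j^2<\delta^2\Big\},
$$
with $\delta<1$ so small that $\|P(x)-w\|\le2\|x-w\|<1$ on $U$. Then, on $U$, $P(x)$ has the signs of $w$ on $F$, and so $P(x)_i\ge0$. The inequality is strict near $w+se_i$ for small $s>0$. Hence
$$
\int_UP(x)_i\,dx>0 .
$$

By (A.7), $P(x)_j=x_j$ whenever $P(x)_j\ne0$, for almost every $x$. So, up to a null set,
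$$
U=\Big\{x:\ \|P(x)_F-w_F\|<\delta,\ \ x'Mx-\sum_{j\in F}m_jP(x)_j^2<\delta^2\Big\}.
$$
The event $X\in U$ is therefore determined by $(Y,R)$. Lemma 2.1(ii) gives $\int_UP(x)_i\,dx=\int_Ux_i\,dx$, and the last integral is zero by symmetry. This is a contradiction.

Hence $S$ contains, with each of its points, the smallest coordinate subspace containing that point. □
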